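# ON RESERVATION PRICES WHEN DEMAND IS ELASTIC

Claude

*Autonomous unpublished manuscript*

## Summary

Roberts and Weitzman rank depletable resource pools by reservation prices, assuming that a fixed flow must be supplied. We ask when such a ranking survives if the flow is also chosen. The setting has deterministic pools with set-up costs, a backstop supply, and a stationary demand curve D that is continuous, positive and nonincreasing.

A ranking independent of the competing sources, backstop included, exists if and only if 1/D is an affine function of price. It is given by an explicit formula in which discounting runs on money spent as well as on quantity extracted. For every other smooth and efficiently computable demand curve, linear demand among them, finding the best order is strongly NP-hard. If some pools must be found by costly search, a ranking can exist only when the flow is fixed.

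## Introduction

One of the main applications of bandit processes in Roberts and Weitzman [1980] is the scheduling of mines. Each mine receives a number computed from its own costs, and the mine with the best number is worked next. Both their resource pool problem and their composite mining example prescribe the rate of output in advance.

The role of that assumption is easy to overlook. With a fixed flow, the time needed to exhaust a mine is a property of the mine. When demand responds to price, it depends on everything else in the ground: abundant reserves mean a low price and rapid extraction. A project then has no reward or discount factor of its own, and there seems to be no reason for it to have a reservation price.

This paper determines exactly when it has one. The demand curves that work are the hyperbolas D(p) = 1/(a+bp), a family containing both fixed flow and unit elasticity. For these curves a nonlinear change in the scale of value turns the problem back into a bandit process. Its clock advances by a for each unit extracted and by b for each dollar spent. The state-dependent discount factors allowed by Roberts and Weitzman are just what is needed to accommodate this clock.

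For any other continuous demand curve, the best order of two simple mines can be reversed by changing the cost of a third source. If the curve is also smooth and efficiently computable, the ordering problem is strongly NP-hard. Thus, unless P = NP, the smooth computable curves that permit efficient exact scheduling are those that permit reservation prices. We also bound the loss from replacing a demand curve by a nearby hyperbola, and show that search leaves room only for a fixed flow.

The closest earlier work falls into two groups. In resource economics, Herfindahl [1967] showed that constant-cost pools without set-up costs are used in order of cost. Weitzman [1976] allowed arbitrary costs but fixed the flow; his rule is a deterministic case of the theorem of Gittins [1979]. Hartwick, Kemp and Long [1986] combined set-up costs with elastic demand and derived the optimal price path.¹ We know of no earlier rule that ranks general pools under elastic demand.

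In scheduling theory, Rothkopf and Smith [1984] showed that priority indices require linear or exponential delay costs. Our converse ends in a functional equation of the same kind. Kawase, Makino and Seimi [2018] showed that increasing affine maps can be composed in the best order efficiently, while freely chosen piecewise linear maps make the problem NP-hard. In our hardness result all the maps must come from one given smooth curve.

¹ See also Fischer [1998], and Venables [2014] for a continuum of fields.

## The Model

The interest rate is r > 0. The demand curve D is continuous, positive and nonincreasing on an interval $I=[p_-,p_+]$. We write h = 1/D.

A *problem* consists of finitely many pools and a backstop, which supplies any amount at unit cost $\bar p\in(p_-,p_+]$. A pool is a finite list of stages, to be worked in order. A stage (K,c,S) requires a set-up payment K ≥ 0 and then yields S > 0 units at marginal cost $c\in[p_-,\bar p]$. One pool is worked at a time, and it may be left and resumed at any point.

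The benefit from drawing a flow q from the pools, relative to using only the backstop, is

$$u(q)=\min_{p_-\le p\le\bar p}\{pq+s(p)\},\qquad s(p)=\int_p^{\bar p}D(z)\,dz. \tag{1}$$

This is the area under the inverse demand curve, with any shortfall below $D(\bar p)$ bought from the backstop. When q = D(p), the minimum is attained at p.² The planner maximizes discounted benefits net of costs.

A *piece* (K,c,x) consists of x > 0 consecutive units of one stage. Here K is the set-up payment if the piece begins the stage, and zero otherwise. A *schedule* σ is a finite sequence of pieces that takes the units of each pool in order. Let W(σ) be its value when the planner chooses the flow optimally and may quit before any piece. The value of the problem is $\Psi=\sup_\sigma W(\sigma)$.

The flow can be eliminated as follows. For $0\le V\le\bar V=s(p_-)/r$, define a price P(V) by s(P(V)) = rV. Then

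$$P(0)=\bar p,\qquad P'(V)=-r\,h(P(V)). \tag{2}$$

Thus P is decreasing, convex and continuously differentiable. Let $F_c^x(V)$ be the solution at x, starting from V, of

$$dV/dx=P(V)-c. \tag{3}$$

The map $F_c^x$ is increasing and sends $[0,\bar V]$ into itself. We claim that placing the piece (K,c,x) before a continuation worth V gives the value

$$\max\{0,\;F_c^x(V)-K\}. \tag{4}$$

To see this, let y(t) be the amount left in the piece at time t. Put $w=F_c^{y(t)}(V)$ and p = P(w). By (1) and (3),

$$-\frac{d}{dt}\big(e^{-rt}w\big)=e^{-rt}[s(p)+(p-c)q]\ \ge\ e^{-rt}[u(q)-cq].$$

Equality holds for q = D(p), and this flow finishes the piece in finite time. Integration proves (4).³

Hence W(σ) is found by applying the maps (4) backwards, starting from zero. In particular, appending pieces to a schedule never lowers its value.

² Formula (1) values units beyond $D(p_-)$ at $p_-$. Such flows are never needed, so any lower valuation gives the same results.

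³ This is the familiar Hotelling solution: p − c grows at rate r within a piece. The price drops when a set-up cost is paid, as in Hartwick, Kemp and Long.

## Examples

Call demand *hyperbolic* if h(p) = a+bp on I. Necessarily b ≥ 0, but a may have either sign.

**(1) Fixed Flow.** If b = 0, the optimal flow is always 1/a. This is the resource pool problem of Roberts and Weitzman in continuous time.

**(2) Fixed Expenditure.** If a = 0, consumers spend 1/b per year whatever the price. For a numerical case, let D(p) = 100/p, r = 5% and $\bar p=10$, with the pools of Table 1.

TABLE 1

| Pool | A | B |
|---|---|---|
| Set-up cost | 0 | 100 |
| Marginal cost | 1.05 | 0.50 |
| Size | 200 | 200 |

Pool B has the lower average cost, but it ties up capital. The applications section shows that the fixed-flow rule puts these pools in the wrong order.

## The Basic Theorem

Suppose h(p) = a+bp. To a stage or piece (K,c,x) assign a discount factor, a discounted quantity and a discounted cost:

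$$\beta=e^{-r[ax+b(K+cx)]},\qquad Q=e^{-rbK}\,\frac{1-e^{-rh(c)x}}{rh(c)},\qquad C=\frac{1-e^{-rbK}}{rb}+cQ. \tag{5}$$

When b = 0, expressions of this kind are read as their limits. Q and C are the present values of output and outlay on a clock that reads

$$a\times(\text{cumulative output})+b\times(\text{cumulative outlay}).$$

If a pool's remaining stages are numbered 1, 2, …, define its *implicit cost* as

$$z=\min_{T\ge1}\ \frac{\sum_{t=1}^T\beta_1\cdots\beta_{t-1}C_t}{\sum_{t=1}^T\beta_1\cdots\beta_{t-1}Q_t}. \tag{6}$$

This number involves neither the other pools nor the backstop. For b = 0 it is Weitzman's minimum equivalent stationary cost.

**Theorem 1:**

*(a) Suppose demand is hyperbolic. In every problem it is optimal to select a pool of lowest implicit cost, work its next stage to the end, and repeat, quitting when no pool has implicit cost below $\bar p$.*

*(b) Suppose demand is not hyperbolic. Then there are two one-stage pools A and B, and two backstop costs, with the following property. Under the first backstop, the values of all schedules beginning with B are bounded away from Ψ. Under the second, the same holds for all schedules beginning with A.*

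In case (b), no numbers attached to A and B can tell the planner which to open first, even if those numbers use the whole demand curve.

## Proof of the Basic Theorem

We begin with hyperbolic demand. Define the increasing function

$$\Phi(V)=\frac{e^{rbV}-1}{rb}.$$

**Lemma 1:** *For every piece and every $V\in[0,\bar V]$,*

$$\Phi\big(F_c^x(V)-K\big)=R+\beta\,\Phi(V),\qquad\text{where } R=\bar pQ-C.$$

**Proof:** By (2), the derivative of $e^{rbV}(P(V)-c)$ with respect to V is

$$e^{rbV}\,[rb(P-c)-r(a+bP)]=-rh(c)\,e^{rbV}.$$

Therefore $e^{rbV}(P(V)-c)=\bar p-c-rh(c)\Phi(V)$. In the variable Y = Φ(V), equation (3) becomes linear:

$$dY/dx=\bar p-c-rh(c)\,Y.$$

Solve this equation and apply the identity $\Phi(V-K)=e^{-rbK}\Phi(V)-(1-e^{-rbK})/(rb)$. ∎

**Proof of (a):** Extend (5) to strings of pieces by setting β(στ) = β(σ)β(τ) and Q(στ) = Q(σ)+β(σ)Q(τ), and treat C and R like Q. Cutting a piece in two changes none of these quantities. The identity

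$$1-\beta=r(aQ+bC) \tag{7}$$

holds for pieces, and hence for strings. By (4) and Lemma 1, Φ(W(σ)) is the largest value of R over the initial segments of σ, including the empty one. It therefore suffices to show that the stated rule maximizes R over all schedules.

We use the basic theorem of Roberts and Weitzman [1980] (see also Gittins [1979]) in the following form. In a finite-state bandit process with discount factors in [0,1), it is optimal always to select a project of highest reservation price, with ties broken arbitrarily. The reservation price of a deterministic project is the maximum of R(τ)/(1−β(τ)) over its nonempty initial runs τ, where R(τ) is the discounted reward of the run and β(τ) its discount factor.

Fix a competing schedule σ. Cut the pools at the ends of their stages and at the ends of the pieces of σ. Treat each resulting piece as a state with reward R and discount factor β. Quitting, or selecting an exhausted pool, has reward 0 and discount factor 0. Both σ and the stated rule are policies for this bandit process.

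Let ζ be the smallest ratio C/Q over the nonempty initial strings of a pool's remaining pieces. By (7), the pool's reservation price is positive exactly when $\zeta<\bar p$. It then equals

$$Z=\frac{\bar p-\zeta}{r(a+b\zeta)},$$

which decreases in ζ. So it is optimal to select the lowest ζ as long as it is below $\bar p$. Two observations identify this policy with the stated rule.

First, ζ is attained at the end of a stage. Consider the strings whose last piece lies in a given stage, with marginal cost c. They share a common value Δ of C − cQ, so their ratios are c + Δ/Q. If Δ ≥ 0, the longest is best. If Δ < 0, the string preceding the stage has C − cQ ≤ Δ and a smaller Q, so it is nonempty and has a lower ratio than all of them. Thus ζ = z at the start of each stage.

Second, a stage once selected can be finished. Take a minimizing string that ends at the end of a stage. Write it as ττ′, where τ is the part of the first stage drawn so far. The ratio z of ττ′ is a weighted average of the ratios of τ and τ′, and that of τ is at least z. So the ratio of τ′ is at most z, and the pool still has the lowest ζ.

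The stated rule is therefore optimal in this bandit process, and its reward is at least R(σ). ∎

We now return to a general demand curve and study pools that differ only slightly from a common constant cost. Fix $c\in(p_-,\bar p)$ and put

$$v(y)=F_c^y(0),\qquad p(y)=P(v(y)),\qquad g(y)=\frac1{p(y)-c}.$$

Here v(y) and p(y) are the value and the price when y units of cost c remain. By (2) and (3),

$$g'=-P'(v)\,g=H(g),\qquad\text{where } H(g)=r\,g\,h(c+1/g)>0. \tag{8}$$

So g increases to infinity. Moreover, H is affine on $(g(0),\infty)$ exactly when h is affine on $(c,\bar p)$.

For positive numbers $\kappa,k_n,m_n,S_n$, consider the one-stage pools

$$(\kappa k_n,\ c-\kappa m_n,\ S_n). \tag{9}$$

Let $X=\sum S_n$ and $\mu=\sum(k_n+m_nS_n)$. Call a schedule *complete* if it exhausts every pool. In a complete schedule, let $y_n$ be the total stock remaining when pool n is opened. Let $E_n\subset[0,X]$ be the set of stock levels at which pool n is drawn. Define

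$$L(\sigma)=\sum_n\Big[k_n\,g(y_n)-m_n\int_{E_n}g(y)\,dy\Big]. \tag{10}$$

**Lemma 2:** *Suppose $\kappa m_n\le c-p_-$ for all n, and $\kappa\mu<v(\min_n S_n)$. Let ω be the modulus of continuity of P′. For every complete schedule,*

$$\Big|W(\sigma)-v(X)+\frac{\kappa L(\sigma)}{g(X)}\Big|\le X\,\kappa\mu\,\omega(\kappa\mu).$$

**Proof:** Let V(y) be the value of the rest of the schedule when y units remain, and put e = V − v. Inside a piece of pool n,

$$e'=P(V)-P(v)+\kappa m_n.$$

Since P is decreasing, |e| grows at rate at most $\kappa m_n$ there. As y passes $y_n$, V falls by at most $\kappa k_n$. Hence |e| ≤ κμ throughout, and $|e|\le\kappa(\mu-k_n)$ just below $y_n$.

Because $y_n\ge S_n$, just below $y_n$ we have $V-\kappa k_n\ge v(S_n)-\kappa\mu>0$. The planner therefore never quits, and the fall at $y_n$ is exactly $\kappa k_n$.

Between these falls, (8) gives

$$(ge)'=g\,[P(V)-P(v)-P'(v)e]+\kappa m_n g.$$

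The bracket is at most κμω(κμ) in absolute value. Integrate over [0,X], include the falls, and divide by g(X). ∎

**Lemma 3:** *Let ρ be the ratio of the maximum to the minimum of g′ on [0,X]. Suppose*

$$k_j+m_iS_j\ \ge\ \rho\,m_jS_j\qquad\text{for all } i\ne j. \tag{11}$$

*Then, among complete schedules with a given order of opening, L is smallest when each pool is exhausted without interruption.*

**Proof:** Let j be the last pool opened. Suppose its first uninterrupted run, of length $w\le S_j$, is followed by a piece of another pool i occupying the stock levels [y, y+ℓ]. That piece carries no set-up cost. Moving it ahead of the run lowers L by

$$k_j[g(y+\ell+w)-g(y+w)]+(m_i-m_j)\int_0^w\!\!\int_0^\ell g'(y+t+t')\,dt\,dt'.$$

This is at least $\ell\,(\min g')\,[k_j+m_iw-\rho m_jw]$. The last bracket is affine in w. It is positive at w = 0, and nonnegative at $w=S_j$ by (11). So the move does not raise L.

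After finitely many such moves, pool j is drawn last and without interruption. Repeat the argument for the other pools. The order of opening never changes. ∎

**Proof of (b):** Choose $c>p_-$ so that h is not affine on $(c,p_+)$, and construct g for $\bar p=p_+$. Choose $y_0$ so that H is not affine on $(g(0),g(y_0))$.

Equation (8) is autonomous with a positive continuous right side, so its solutions are unique. Lowering the backstop cost to p(y) therefore replaces g by g(y+·).

For all sufficiently small S, g′ varies by a factor of at most 6/5 on each interval [y, y+2S] with $0\le y\le y_0$. For such S,

$$\lambda_S(y)=\frac{g(y+2S)-g(y+S)}{\frac1S\int_y^{y+S}[g(t+S)-g(t)]\,dt} \tag{12}$$

lies in [5/6, 6/5].

We claim that one of these functions $\lambda_S$ is not constant on $[0,y_0]$. Suppose all are constant. After clearing the denominator, (12) is then a linear, translation-invariant identity for g. Let $\tilde g(y)=\int g(y+t)\chi(t)\,dt$, where χ is a smooth probability density supported in [0,η]. Then $\tilde g$ satisfies the same identity on $[0,y_0-\eta]$, and Taylor expansion gives

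$$\lambda_S=1+\frac S2\,\frac{\tilde g''(y)}{\tilde g'(y)}+O(S^2).$$

So $\tilde g''/\tilde g'$ equals $\alpha=\lim_{S\to0}2(\lambda_S-1)/S$, which depends on neither y nor χ. Hence $\tilde g'-\alpha\tilde g$ is constant. Letting η → 0, we find that g′ − αg is constant on $[0,y_0)$. This makes H affine on $(g(0),g(y_0))$, a contradiction.

Fix S with $\lambda_S$ nonconstant, and choose λ strictly between two of its values. Let A and B be pools of the form (9), both of size S, with

$$k_A=2,\quad m_A=(1+\lambda)/S,\qquad k_B=1,\quad m_B=1/S.$$

Condition (11) holds, since ρ ≤ 6/5 and λ ≤ 6/5. With backstop cost p(y), formula (10) shows that L(AB) − L(BA) has the sign of $\lambda_S(y)-\lambda$. It is thus negative for one backstop cost and positive for another.

Under the first, take any schedule beginning with B and complete it, which does not lower its value. By Lemmas 2 and 3, its value falls short of W(AB) by at least a fixed positive multiple of κ, less a term o(κ) that is uniform over schedules. The same argument applies to A under the second backstop. Any sufficiently small κ gives the result. ∎

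## Computation

With hyperbolic demand and N stages in all, formula (6) yields an optimal schedule in O(N²) arithmetic operations and exponentials. Theorem 1(b) leaves open whether some other efficient method works for the remaining demand curves.

Call (D,r) *regular* if D is three times continuously differentiable, and if r and the values of h, h′, h″ at any fixed rational point can be computed to within 1/M in time polynomial in M. Linear and constant-elasticity demand with rational parameters and rational r are regular.

**Theorem 2:** *Fix any regular (D,r) with D not hyperbolic. There is a backstop cost for which the following task is NP-hard: given one-stage pools and a tolerance η > 0, find the opening order of a complete schedule whose value is within η of Ψ. This holds even when the data and η are ratios of integers written in unary.*

**Proof:** We reduce from 3-Partition, which is NP-complete with unary data (Garey and Johnson [1979]). An instance has 3J positive integers $w_i$, strictly between G/4 and G/2, with sum JG. The question is whether they can be divided into J groups of sum G. As is usual in such reductions, markers will separate the groups. The work lies in choosing costs so that only the positions of the markers matter.

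Fix rationals $p_-<c<\bar p<p_+$ with $h''(\bar p)\ne0$. By (8), g is four times continuously differentiable. Let $g_i$ be its i-th derivative at 0. Differentiating (8) gives

$$\theta\equiv g_3-\frac{g_2^2}{g_1}=H''(g_0)\,g_1^2=\frac{r\,h''(\bar p)\,g_1^2}{g_0^3}\ne0.$$

All constants implicit below depend only on D, r, c and $\bar p$. Put

$$M=JG+J-1,\qquad d=M^{-5},\qquad \kappa=M^{-14}.$$

We may assume M is large, since bounded instances can be solved by enumeration. Create two kinds of pools of the form (9):

- For each i, an *item* with $S=w_id$, k = 2 and target $t^*=0$.
- For j = 1, …, J−1, a *marker* with S = d, $k=2+\operatorname{sign}\theta$ and target $t^*=(j(G+1)-\tfrac12)d$.

The total stock is $X=M^{-4}$. For each pool set m = k/S − δ, where δ is an integer multiple of X² within 2X² of

$$-\frac1{g_1}\Big[\frac k2\,g_2+\frac{kS}{12}\,g_3+\frac{k-2}2\,\theta\,t^*\Big]. \tag{13}$$

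By regularity the pools can be constructed in time polynomial in M. All numerators and denominators are polynomially bounded in M.

We have δ = O(1), mS = k + O(X) and ρ = 1 + O(X). Hence $\rho m_jS_j-k_j=O(M^{-4})$, whereas $m_iS_j\ge1/(2M)$. So Lemma 3 applies.

Consider an uninterrupted schedule. A pool whose interval of stock levels has midpoint t contributes to (10) the amount

$$\Lambda(t)=k\,g(t+S/2)-(k/S-\delta)\int_{t-S/2}^{t+S/2}g.$$

Both t and S are at most X. Expand first about t and then about 0, using (13) and its consequence $\delta=-kg_2/(2g_1)+O(X)$:

$$\begin{aligned}\Lambda'(t)/S&=\frac k2\,g''(t)+\frac{kS}{12}\,g'''(t)+\delta\,g'(t)+O(X^2)\\&=\theta t+\frac{k-2}2\,\theta\,(t-t^*)+O(X^2).\end{aligned}$$

Integrate from X/2 to each pool's actual midpoint $t_n$, and sum over pools. The intervals partition [0,X], so

$$\sum_n S_nt_n^2=\frac{X^3}3-\sum_n\frac{S_n^3}{12},$$

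which is independent of the order. Therefore

$$L=L_0+\frac{|\theta|}4\,d\sum_{\text{markers}}(t_j-t_j^*)^2+O(M^{-16}), \tag{14}$$

where $L_0$ does not depend on the order.

Each $t_j-t_j^*$ is an integer multiple of d. The middle term of (14) is thus either zero or at least $|\theta|M^{-15}/4$. It is zero exactly when the markers, taken in sequence, divide the items into groups of sum G. Call such an order *perfect*. A perfect order exists if and only if the 3-Partition instance is solvable.

Finally, $\kappa m_n=O(M^{-9})$ and $\kappa\mu=O(M^{-13})$, while v(d) is of order $M^{-5}$. Lemma 2 applies, and since P′ is Lipschitz it gives

$$W(\sigma)=v(X)-\kappa L(\sigma)/g(X)+O(M^{-30}).$$

Suppose a perfect order exists. By Lemma 3 and (14), every complete schedule with an imperfect opening order loses at least a positive constant times $M^{-29}$. For $\eta=M^{-30}$, any solution of the task must then be perfect. Checking whether the returned order is perfect decides the instance. ∎

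In these instances Ψ < 1, so the proof also excludes a fully polynomial approximation scheme unless P = NP. It does not exclude efficient approximation to a fixed percentage.

## Applications

**(1) Scheduling**

Under hyperbolic demand, a one-stage pool has implicit cost

$$z=c+\frac{a+bc}{b}\cdot\frac{e^{rbK}-1}{1-e^{-r(a+bc)S}}. \tag{15}$$

Let $\bar c=c+K/S$ be its average cost. If $\bar c\in I$, expansion in r gives

$$z=\bar c+\frac{rK}{2D(\bar c)}+O(r^2).$$

To first order, a pool is charged its average cost plus interest on half its set-up cost. That interest is spread over the flow that *would be demanded at the pool's own average cost*. A scarce resource sells well above cost, so the actual flow is smaller. A planner who puts the actual flow into the fixed-flow formula then overstates the burden of set-up costs.

In Table 1, $z_A=1.05$ and $z_B=\tfrac12(1+e^{0.05})\approx1.026$, so B goes first. By (3), the flow along the optimal path stays between 10 and 28. Yet for every fixed flow in that range, the fixed-flow formula gives B an implicit cost above 1.09 and selects A.

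With unit elasticity and marginal costs tending to zero, (15) ranks pools by Sπ/(1−π), where $\pi=e^{-rbK}$. This is the quiz show index (see Kadane [1969]) for a question with prize S and success probability π, although nothing in the problem is random.

**(2) Other Demand Curves**

Hyperbolas can match both the level and the elasticity of demand at a point. The following bound says what a close fit is worth. A subscript indicates the interest rate.

**Proposition:** *Suppose b ≥ 0 and $h(p)\le a+bp\le(1+\varepsilon)h(p)$ on $[p_-,\bar p]$. Let σ be the schedule prescribed by Theorem 1(a) for the demand curve 1/(a+bp). Then, under the true demand curve,*

$$W_r(\sigma)\ \ge\ \Psi_{(1+\varepsilon)r}.$$

**Proof:** The inverse of P is $p\mapsto\int_p^{\bar p}dz/(rh(z))$. Values therefore depend on r and h only through the function rh. Raising this function lowers P, and hence, by (3) and (4), weakly lowers the value of every schedule. So $W_r(\sigma)$ is at least the value of σ under r(a+bp). That is the optimal value under r(a+bp), which is at least the optimal value under (1+ε)rh. ∎

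For instance, let $D(p)=p^{-1/2}$ on [1,2]. The tangent to h at $\sqrt2$ gives ε < 0.016. At an interest rate of 5%, the resulting schedule earns at least what a perfect planner could earn at 5.08%. With a fixed-flow approximation, the best such comparison is to about 7.07%.

**(3) Search**

In the composite example of Roberts and Weitzman, a site must be tested before it is known to contain ore. We take the simplest version. A *prospect* can be tested instantly at cost k > 0. With probability ½ it becomes a pool (0,c,S′), and otherwise it is worthless. The planner maximizes expected value.

**Theorem 3:** *Suppose D is not constant on I, and let $\bar p=p_+$. There are a prospect, a pool A = (0,c,S) and an integer n with the following property. With one copy of A, it is strictly best to test the prospect before extracting anything. With n copies of A, testing first is strictly suboptimal.*

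**Proof:** Take $c=p_-$. Then $v(y)=F_c^y(0)$ increases strictly to $\bar V$. All units have the same cost, so testing when y known units remain is worth

$$U(y)=\tfrac12v(y)+\tfrac12v(y+S')-k.$$

Since h is not constant, (2) shows that the convex function P is not affine on [0, v(S′)] when S′ is large. For small k we therefore have U(0) > 0 and

$$U'(0)=\tfrac12P(0)+\tfrac12P(v(S'))-c\ >\ P(U(0))-c.$$

It follows that $f(y)=v^{-1}(U(y))-y$ is positive and strictly increasing on some interval [0,S].

Start with one copy of A. Drawing the stock down to y and then testing is worth at most $F_c^{S-y}(U(y))=v(S+f(y))$. Never testing is worth v(S). Testing at once, with y = S, is thus strictly best.

With n copies, U(nS) − v(nS) tends to −k as n grows. For large n, testing at once is worse than never testing. ∎

The mechanism is the planning value of information about reserves, familiar from Gilbert [1979]. An early test tells the planner how fast to use the *other* pools, and no number attached to the prospect alone can measure that benefit. The fixed flow assumed by Roberts and Weitzman can thus be relaxed to hyperbolic demand in their scheduling problem, but it is necessary once search is added.
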